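\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\def\ci{\perp\!\!\!\perp}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\done}{\hfill$\square$}

\title{Which Assumptions Let Data Fusion Identify Nonignorable Missing Data?\\
The Smooth, Coding-Free Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auxiliary datasets can identify the distribution of data that are missing not at random (MNAR), provided something is assumed about the missingness mechanism. A few suitable assumptions are known. We ask which others are possible. We consider categorical variables with one shared missingness indicator, and assumptions on the mechanism that are \emph{coding-free} (preserved when a category is deleted or split) and \emph{smooth} (for each table size, a connected manifold that contains missingness completely at random). We prove that every such assumption is, up to open conditions, a list of statements that an interaction vanishes on some link scale. Neither additivity nor the existence of a link is assumed.

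Three results follow for this class. First, for any collection of auxiliary margins, the full law is identified at almost every target law if the mechanism has fewer parameters than the margins, and at almost none if it has more. Second, if one auxiliary dataset covers every variable but the outcome, an assumption that identifies the outcome mean must exclude either the outcome or the highest interaction among the auxiliary variables. The latter is the shadow variable restriction when there is one auxiliary variable, and is strictly weaker otherwise. Third, the assumptions that identify every law without restricting the data are exactly the additive nonignorable models whose link is unbounded above.
\end{abstract}

\section{Introduction}

Nonresponse is called nonignorable, and the data missing not at random (MNAR), when the chance that a record is complete depends on values that incomplete records do not show. The observed data then fail to determine even the mean of an outcome. Any point estimate rests on a further assumption, and different assumptions can move the complete-case mean in opposite directions.

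Identifying assumptions have mostly been found one at a time. Examples include parametric selection models (Heckman, 1979), log-linear models (Baker and Laird, 1988), the permutation model (Robins, 1997), and shadow variables (D'Haultf\oe uille, 2010; Miao et al., 2024). Graphical models come with general algorithms and completeness theorems (Nabi et al., 2020; Guo and Nabi, 2026). These concern conditional independence restrictions, and do not say whether an assumption of some other kind would work.

Data fusion lengthens the list. Wang, Ghassami and Shpitser (2023) consider an outcome $Y$ and a variable $M$ that are missing together, covariates $X$, and an auxiliary dataset that supplies the distribution of $M$ given $X$. They identify the mean of $Y$ in two models. In their Model~1, missingness does not depend on $Y$. In their Model~2, it does not depend on $M$, and a completeness condition holds. Recent work on MNAR data integration uses a restriction of the second kind (Lee et al., 2026). When several margins are known, the usual choice is the additive nonignorable model of Hirano et al.\ (2001), in which a transformed response probability is a sum of one term per margin; see also Bhattacharya (2008) and Sadinle and Reiter (2019). Two questions remain. Are there alternatives to Models~1 and~2? Is additivity a convenient choice, or is it necessary?

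In this paper the assumption itself is the unknown. We work with categorical variables and a single missingness indicator, and we leave the target law unrestricted. We require that the assumption survive the deletion or splitting of a category, so that it makes no use of numerical scores. We also require that it define a smooth connected family of mechanisms containing missingness completely at random (MCAR). For this class we prove the following.
\begin{itemize}
\item Every assumption is, up to open conditions, a list of no-interaction statements on link scales (Theorem~\ref{thm:form}).
\item For any collection of known margins, a parameter count decides global identification at almost every target law, except at a tie (Theorem~\ref{thm:count}). With one auxiliary variable, Models~1 and~2 are the only maximal identifying assumptions. With several that are recorded jointly and have enough categories, Model~2 extends to models in which every variable affects missingness, and it extends no further (Corollary~\ref{cor:two}).
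\item An assumption that identifies every law and places no restriction on the data must be an additive nonignorable model (Theorem~\ref{thm:sat}). This is a converse to the theorem of Hirano et al.\ (2001).
\end{itemize}

The closest earlier result is due to McCullagh (2000, 2002). He proposed invariance under recoding as a requirement on statistical models, and showed that the invariant families of \emph{linear subspaces} are the factorial models. The first step of our proof is a version of his theorem. We drop linearity and derive the links. Additive representations are also derived from qualitative axioms in conjoint measurement (Debreu, 1960; Luce and Tukey, 1964), where the axioms are separability or cancellation conditions on a preference order. Csisz\'ar (1991) characterizes rules that select a solution under arbitrary linear constraints, whereas our models need only handle one fixed collection of margins. Omitting interactions to free degrees of freedom is an old device (Baker and Laird, 1988), and so is proving generic identification by counting dimensions (McManus, 1992). Theorem~\ref{thm:count} shows that the count suffices for every model in our class.

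Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:id} defines the class of assumptions and states the three theorems. Section~\ref{sec:est} gives an inverse probability weighted (IPW) estimator. Section~\ref{sec:app} returns to the COVID-19 example of Wang et al.\ (2023), and Section~\ref{sec:disc} discusses limitations. Proofs are collected in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Missing Data.}
Let $V=(V_1,\dots,V_d)$ be the underlying variables in the primary domain, where $V_i$ has categories $1,\dots,n_i$. We call $n=(n_1,\dots,n_d)$ the size and write $\Omega_n$ for the set of cells. A \emph{table} is a real function on $\Omega_n$. The indicator $R$ equals one when $V$ is fully observed. A full law consists of a \emph{target law} $p(v)$, which is arbitrary and may have empty cells, and a \emph{mechanism}
\[
\pi(v)=p(R=1\mid V=v)\in(0,1).
\]

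\paragraph{Interactions.}
For $B\subseteq\{1,\dots,d\}$ and cells $b,v$, the corresponding contrast of a table $u$ is
\[
\Delta_Bu(b,v)=\sum_{C\subseteq B}(-1)^{|C|}\,u(b_C,v_{-C}).
\]
We say that $u$ has \emph{no $B$-interaction} if all these contrasts vanish. For $B=\{i\}$ this means that $u$ does not depend on $v_i$.

A nonempty family $\cB$ of sets of variables is \emph{hierarchical} if it is closed under taking subsets. A \emph{minimal excluded set} is a set $N\notin\cB$ whose proper subsets all lie in $\cB$. Let $\cL(\cB)$ be the space of tables $\sum_{B\in\cB}f_B(v_B)$. The expansion $u(v)=\sum_B\Delta_Bu(b,(v_B,b_{-B}))$ gives two standard facts. A table lies in $\cL(\cB)$ exactly when it has no $N$-interaction for every minimal excluded $N$. Also, for any baseline cell $b$, the members of $\cL(\cB)$ are freely and uniquely specified by their values on the \emph{corner set}
\[
K_b(\cB)=\bigl\{v:\{i:v_i\neq b_i\}\in\cB\bigr\}.
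\]
The dimension of $\cL(\cB)$ is therefore
\[
D_n(\cB)=|K_b(\cB)|=\sum_{B\in\cB}\prod_{i\in B}(n_i-1).
\]

A \emph{link} is a $C^1$ function $g:(0,1)\to\RR$ with $g'>0$, applied to tables cell by cell. Two links are \emph{equivalent} if one is an affine function of the other.

\paragraph{Problem setup.}
The primary dataset supplies $q(v)=p(V=v,R=1)=p(v)\pi(v)$. Auxiliary sources and incomplete records supply the margins $p(v_A)$ for $A$ in a hierarchical family $\cA$. We call $q$ together with these margins the \emph{fused data}. A second mechanism $\pi'$, with target law $q/\pi'$, produces the same fused data if and only if
\begin{equation}
\label{eq:compat}
\sum_v q(v)\Bigl\{\frac1{\pi'(v)}-\frac1{\pi(v)}\Bigr\}\ell(v)=0
\qquad\text{for all }\ell\in\cL(\cA).
\end{equation}
Taking $\ell=1$ shows that $q/\pi'$ then sums to one. Since \eqref{eq:compat} is homogeneous in $q$, we may ignore the normalization of $q$.

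\paragraph{Estimands.}
The targets are the full law and means $\beta=\E[h(V)]$, in particular the mean of an outcome $Y$ that appears in no known margin. A \emph{model} $\cC$ specifies a set of allowed mechanisms $\cC_n\subseteq(0,1)^{\Omega_n}$ for every size $n$. An estimand is \emph{identified} at a full law in the model if it takes the same value for all $\pi'\in\cC_n$ that satisfy \eqref{eq:compat}. ``Almost every target law'' refers to Lebesgue measure on the simplex.

\section{Identification}
\label{sec:id}

We first define the class of models and determine their form. We then ask which of them are identified at almost every law, and which are identified at every law without restricting the data.

\subsection{Data Fusion Assumptions}

\begin{ass}[Known margins]
\label{ass:margins}
The available information about the primary domain is the fused data, for a given hierarchical family $\cA$.
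\end{ass}

In Wang et al.\ (2023), $V=(X,M,Y)$ and $G$ labels the domains. Their conditions $M\ci R\mid X,G=2$ and $M\ci G\mid X$ give, under overlap,
\begin{equation}
\label{eq:fuse}
p(x,m\mid G=1)=p(x\mid G=1)\,p(m\mid x,R=1,G=2).
\end{equation}
Thus $\cA$ consists of the subsets of $\{X,M\}$. Further auxiliary domains, refreshment samples and census tables add further sets to $\cA$.

\begin{ass}[Coding-free model]
\label{ass:free}
A mechanism in $\cC$ remains in $\cC$ after either of the following operations.
\begin{enumerate}
\item[(i)] Delete one category of a variable that has at least two.
\item[(ii)] Split one category of a variable into two adjacent categories, both of which inherit its response probabilities.
\end{enumerate}
\end{ass}

Assumption~\ref{ass:free} makes precise the idea that a restriction is nonparametric. It holds for Models~1 and~2. It fails for a logistic regression that is linear in fixed scores of the categories. It does not demand invariance under permutations of the categories, so a model is allowed to use their order.

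\begin{ass}[Smooth model]
\label{ass:smooth}
For every $n$, the set $\cC_n$ is a connected embedded $C^1$ submanifold of $(0,1)^{\Omega_n}$, without boundary, and contains all constant mechanisms.
\end{ass}

That is, at each size the mechanism ranges over a regular finite-dimensional family that includes MCAR. This is a real restriction. It excludes the union of Models~1 and~2, singular constraints such as ``$\pi$ has rank at most two'', and inequalities that bind at MCAR, such as monotonicity.

\subsection{The Form of a Model}

For any hierarchical $\cB$ and any link $g$, the \emph{additive model}
\[
\cC(\cB,g)=\{\pi: g(\pi)\in\cL(\cB)\}
\]
is coding-free. It is also smooth, since $g$ maps it onto an open convex subset of $\cL(\cB)$. Our first theorem shows that every smooth coding-free model is built from constraints of this type.

\begin{thm}[Form of smooth coding-free models]
\label{thm:form}
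Let $\cC$ satisfy Assumptions~\ref{ass:free} and~\ref{ass:smooth}.
\begin{enumerate}
\item[(a)] There is a unique hierarchical family $\cB$ with $\dim\cC_n=D_n(\cB)$ for all $n$.
\item[(b)] There are links $g_N$, one for each minimal excluded set $N$ of $\cB$, such that for every $n$ the set $\cC_n$ is relatively open in
\[
\cZ_n=\{\pi: g_N(\pi)\text{ has no $N$-interaction, for every such }N\}.
\]
\item[(c)] If $N$ and $N'$ each have at least two elements and $N\cup N'$ is a union of two members of $\cB$, then $g_N$ and $g_{N'}$ are equivalent.
\end{enumerate}
\end{thm}

A set $N=\{i\}$ gives the exclusion restriction $R\ci V_i\mid V_{-i}$, for which the link is immaterial. Larger sets give no-interaction restrictions, and there are no other equality constraints. In particular, the equations defining a smooth coding-free model cannot exploit the order of the categories.

The links can differ. The model $\pi=\{f_1(v_1)+f_2(v_2)\}f_3(v_3)$, which has the nested form of Uzawa (1962), excludes $\{1,2\}$ on the identity scale and $\{1,3\}$, $\{2,3\}$ on the logarithmic scale. For $d\le3$, part (c) shows that a single link suffices unless $\cB$ consists of three main effects and the empty set.

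\subsection{Identified Models}

\begin{thm}[Identification by counting]
\label{thm:count}
Under Assumptions~\ref{ass:margins}--\ref{ass:smooth}, let $\cB$ be the family in Theorem~\ref{thm:form}. Fix a size $n$ and any $\pi\in\cC_n$.
\begin{enumerate}
\item[(a)] If $D_n(\cB)<D_n(\cA)$, the full law is identified for almost every target law.
\item[(b)] If $D_n(\cB)>D_n(\cA)$ and $h\notin\cL(\cA)$, then for almost every target law the values of $\E[h(V)]$ compatible with the fused data contain an open interval.
\item[(c)] If $D_n(\cB)=D_n(\cA)$, then for almost every target law $\pi$ is isolated among the solutions of \eqref{eq:compat} in $\cC_n$.
\end{enumerate}
\end{thm}

Part (a) is global, although \eqref{eq:compat} is generally nonlinear in the parameters of the model. It needs no overlap between the variables that drive missingness and those in the known margins. Part (b) says that a single excess parameter is enough to lose any given mean that the margins do not already supply.

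We now specialize to one auxiliary dataset that lacks only the outcome.

\begin{cor}[Two routes to identification]
\label{cor:two}
Let $V=(V_1,\dots,V_k,Y)$, and let $\cA$ consist of the subsets of $A=\{1,\dots,k\}$, where $k\geq1$. Let $\beta=\E[h(Y)]$ with $h$ nonconstant. Under Assumptions~\ref{ass:margins}--\ref{ass:smooth}:
\begin{enumerate}
\item[(i)] If no mechanism in $\cC$ depends on $Y$, the full law is always identified.
\item[(ii)] If there is a link $g$ such that $g(\pi)$ has no $A$-interaction for every $\pi$ in $\cC$, the full law is identified for every mechanism and almost every target law, at all sizes with
\begin{equation}
\label{eq:size}
n_Y\Bigl\{1-\prod_{i=1}^k\Bigl(1-\frac1{n_i}\Bigr)\Bigr\}<1.
\end{equation}
\item[(iii)] If neither condition holds, then at every size with $n_Y\ge2$, for every mechanism and almost every target law, $\beta$ is not identified.
\end{enumerate}
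\end{cor}

Case (i) is Model~1. For $k=1$, case (ii) is the exclusion restriction of Model~2. So if $M$ is the only auxiliary variable, or if each stratum of $X$ is modeled separately, the two models of Wang et al.\ (2023) contain every identifying model in our class.

For the two auxiliary variables $X$ and $M$, case (ii) reads
\begin{equation}
\label{eq:model3}
g\{p(R=1\mid X,M,Y)\}=f_1(X,Y)+f_2(M,Y),
\end{equation}
where $g$ is a fixed link and $f_1,f_2$ are arbitrary. We call this \emph{Model~3}. It contains Model~2 as the case $f_2=0$. It allows all three variables to affect missingness, and allows the effect of $Y$ to vary with both $X$ and $M$. By (iii), any smooth coding-free model that lets the outcome affect missingness and identifies $\beta$ at almost every law is contained in Model~3 for some link.

\subsection{Saturated Models}

Following Robins (1997), one often wants an assumption that identifies the full law and does nothing else. Call $\cC$ \emph{just identified} if the following hold at every size.
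\begin{enumerate}
\item[(I)] Every full law with mechanism in $\cC_n$ is identified, including those whose target law has empty cells.
\item[(S)] Every full law with a strictly positive target law, whatever its mechanism, has the same fused data as some full law with mechanism in $\cC_n$.
\end{enumerate}

\begin{thm}[Additivity is necessary]
\label{thm:sat}
Let Assumptions~\ref{ass:margins}--\ref{ass:smooth} hold.
\begin{enumerate}
\item[(a)] If $\cA$ has a single maximal set $A$, then $\cC$ is just identified if and only if it consists of all mechanisms that depend on $V_A$ alone.
\item[(b)] If $\cA$ has several maximal sets, then $\cC$ is just identified if and only if $\cC=\cC(\cA,g)$ for a link with $g(t)\to\infty$ as $t\to1$.
\end{enumerate}
\end{thm}

Sufficiency is essentially the result of Hirano et al.\ (2001), and the fitted weights are calibration weights in the sense of Deville and S\"arndal (1992). The new part is necessity. It shows that a sensitivity analysis over just identified models in our class has only the link to vary.

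In this theorem smoothness follows from a familiar requirement. Suppose that a coding-free model is just identified, and that at strictly positive laws the identified mechanism is a $C^1$ function of the fused data. Fix $q>0$. The weights $w=1/\pi$ of the model are then the image of a $C^1$ right inverse of the linear map from $w$ to the margins of $qw$. This right inverse is defined on an open convex set, so its image is a connected embedded manifold. Constant mechanisms belong to the model, by (S) for the one-cell table and splitting. Hence Assumption~\ref{ass:smooth} holds.

\section{Estimation}
\label{sec:est}

The identified models can be fitted by calibration, as in Chang and Kott (2008) and Wang et al.\ (2023). Let $\hat\E$ be the empirical mean in the primary domain and $\hat q$ the empirical version of $q$. Let $\hat p_A$ estimate the margin on $A$, for example by the plug-in version of \eqref{eq:fuse}. For a compact set $\mathcal K\subset\cC_n$, define
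\begin{align*}
\hat\pi&\in\arg\min_{\pi\in\mathcal K}\ \sum_{A\in\cA}\sum_{a}
\Bigl\{\hat\E\Bigl[\frac{R\,\mathbf 1(V_A=a)}{\pi(V)}\Bigr]-\hat p_A(a)\Bigr\}^2,
&
\hat\beta_{IPW}&=\hat\E\Bigl[\frac{R\,h(V)}{\hat\pi(V)}\Bigr].
\end{align*}

\begin{prop}
\label{prop:ipw}
Let Assumptions~\ref{ass:margins}--\ref{ass:smooth} hold, with the size $n$ fixed and the true mechanism in the interior of $\mathcal K$ relative to $\cC_n$. Suppose that $\hat q$ and the $\hat p_A$ are jointly asymptotically normal about their targets at the parametric rate. Suppose also that either
\begin{enumerate}
\item[(i)] $D_n(\cB)<D_n(\cA)$ and the target law lies outside a null set determined by the mechanism, or
\item[(ii)] $\cC=\cC(\cA,g)$ and the target law is strictly positive.
\end{enumerate}
Then $\hat\beta_{IPW}$ is consistent and asymptotically normal at the parametric rate.
\end{prop}

\section{Application to the COVID-19 example}
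\label{sec:app}

In the analysis of Wang et al.\ (2023), $X$ is county, $M$ is race and $Y$ is hospitalization. The complete-case rate is $0.753$. Model~1 lowers it to $0.740$ and Model~2 raises it to $0.784$. The authors note the difficulty of deciding whether race or hospitalization drives missingness.

Model~3 lets both do so. For a binary outcome, \eqref{eq:size} becomes
\[
(n_X-2)(n_M-2)>2,
\]
which already holds with five counties and three race categories. For almost every target law, the effects of race and hospitalization on missingness are then identified together, as is their interaction. What must be assumed is that county and race do not interact on the chosen scale, given hospitalization. By Corollary~\ref{cor:two}, no smooth coding-free model that allows an effect of hospitalization can avoid an assumption of this form and remain identified. These are statements about the design. We have not reanalyzed the data.

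\section{Discussion}
\label{sec:disc}

For categorical data with a shared missingness indicator, we have shown that smooth coding-free models have only two kinds of equality constraint: exclusions and vanishing interactions. This explains why two models appear when there is one auxiliary variable. It also shows how far the shadow variable restriction can be weakened within the class, and that just identified models in the class must be additive.

Several limits should be kept in mind. Identification at almost every law is not uniform, and estimates may be unstable near the exceptional set, as they are with a weak shadow variable. At a tie in Theorem~\ref{thm:count} we prove only local identification. We have not listed all combinations of unequal links that can occur in Theorem~\ref{thm:form}. Singular models and restrictions on the target law fall outside the class, and may identify by other routes.

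Each contrast involves finitely many points. The identities in Theorem~\ref{thm:form} therefore carry over to any model for continuous variables whose restrictions to finite grids satisfy Assumptions~\ref{ass:free} and~\ref{ass:smooth}. The counting criterion is specific to finite tables. A classification for several missingness indicators, where the mechanism takes values in a simplex, remains open.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Baker, S.~G. and Laird, N.~M. (1988). Regression analysis for categorical variables with outcome subject to nonignorable nonresponse. \emph{J. Amer. Statist. Assoc.}, 83:62--69.

Bhattacharya, D. (2008). Inference in panel data models under attrition caused by unobservables. \emph{J. Econometrics}, 144:430--446.

Chang, T. and Kott, P.~S. (2008). Using calibration weighting to adjust for nonresponse under a plausible model. \emph{Biometrika}, 95:555--571.

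Csisz\'ar, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. \emph{Ann. Statist.}, 19:2032--2066.

Debreu, G. (1960). Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences}, 16--26. Stanford University Press.

Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87:376--382.

D'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics}, 154:1--15.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

Guo, A. and Nabi, R. (2026). Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969.

Heckman, J.~J. (1979). Sample selection bias as a specification error. \emph{Econometrica}, 47:153--161.

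Hirano, K., Imbens, G.~W., Ridder, G., and Rubin, D.~B. (2001). Combining panel data sets with attrition and refreshment samples. \emph{Econometrica}, 69:1645--1659.

Lee, D., Morikawa, K., and Kim, J.~K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.

Lov\'asz, L. (1989). Singular spaces of matrices and their application in combinatorics. \emph{Bol. Soc. Brasil. Mat.}, 20:87--99.

Luce, R.~D. and Tukey, J.~W. (1964). Simultaneous conjoint measurement: A new type of fundamental measurement. \emph{J. Math. Psych.}, 1:1--27.

McCullagh, P. (2000). Invariance and factorial models. \emph{J. R. Stat. Soc. B}, 62:209--256.

McCullagh, P. (2002). What is a statistical model? \emph{Ann. Statist.}, 30:1225--1310.

McManus, D.~A. (1992). How common is identification in parametric models? \emph{J. Econometrics}, 53:5--23.

Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E.~J., and Geng, Z. (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. \emph{ACM/IMS J. Data Sci.}, 1(2):1--23.

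Nabi, R., Bhattacharya, R., and Shpitser, I. (2020). Full law identification in graphical models of missing data: Completeness results. In \emph{International Conference on Machine Learning}.

Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, vol.~4, 2111--2245.

Robins, J.~M. (1997). Non-response models for the analysis of non-monotone non-ignorable missing data. \emph{Stat. Med.}, 16:21--37.

Sadinle, M. and Reiter, J.~P. (2019). Sequentially additive nonignorable missing data modelling using auxiliary marginal information. \emph{Biometrika}, 106:889--911.

Uzawa, H. (1962). Production functions with constant elasticities of substitution. \emph{Rev. Econ. Stud.}, 29:291--299.

Wang, Z., Ghassami, A., and Shpitser, I. (2023). Identification and estimation for nonignorable missing data: A data fusion approach. arXiv:2311.09015.

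\endgroup

\appendix
\section{PROOFS}

\subsection{Proof of Theorem~\ref{thm:form}}

Deleting and splitting generate all \emph{recodings} $u\mapsto u\circ(f_1\times\dots\times f_d)$ with nondecreasing $f_i$. Recodings are linear and map $\cC$ into $\cC$, so they map tangent vectors to tangent vectors. In particular, a normal vector at a subtable, padded with zeros, is a normal vector at the whole table. A table \emph{on $B$} is one with $n_i=1$ for all $i\notin B$.

\paragraph{Step 1: the tangent space at a constant.}
Fix $c\in(0,1)$ and let $T_n$ be the tangent space of $\cC_n$ at the constant table $c$. These linear spaces contain the constants and are closed under recodings. Let $\cB$ be the family of sets $B$ such that some member of some $T_n$ has a nonzero $B$-contrast. Then $\cB$ is hierarchical and $T_n\subseteq\cL(\cB)$.

Let $B\in\cB$. Deleting categories gives a tangent vector on the binary table on $B$ with nonzero contrast. Let $P_i$ be the recoding that replaces the second layer in direction $i$ by a copy of the first. The operator $\prod_{i\in B}(I-P_i)$ turns our vector into a nonzero multiple of the indicator of the cell $(2,\dots,2)$. Recoding this indicator gives, at every size, all tables $\mathbf 1(v_i\ge a_i\text{ for all }i\in B)$. These span the functions of $v_B$.

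Hence $T_n=\cL(\cB)$ and $\dim\cC_n=D_n(\cB)$. The polynomial $n\mapsto D_n(\cB)$ determines $\cB$. So $\cB$ does not depend on $c$, and (a) holds. We will repeatedly use one consequence: \emph{for $B\in\cB$, the mechanisms on $B$ form an open set}, because they have full dimension.

\paragraph{Step 2: an excluded singleton.}
Let $\{i\}\notin\cB$. The mechanisms on $\{i\}$ with two categories form a connected curve in $(0,1)^2$. The diagonal is a closed and open subset of this curve, so the two coincide. By deletion, no mechanism depends on $v_i$. Any link serves as $g_{\{i\}}$.

\medskip
In Steps 3--6, fix a minimal excluded set $N$ with $|N|\ge2$ and consider only tables on $N$. By (a), the binary tables in $\cC$ form a connected hypersurface $H$. If one variable has three categories and the others two, the model has codimension two.

Let $\alpha(u)$ be the normal to $H$ at $u$. It is defined up to scale and varies continuously. By Step 1, at a constant table it is the parity table $\varepsilon(v)=(-1)^{\sum_{i\in N}v_i}$. Call $u\in H$ \emph{nondegenerate} if no entry of $\alpha(u)$ is zero. This is an open condition.

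\paragraph{Step 3: copying a layer preserves ratios of the normal.}
Let $u$ be nondegenerate. Write $u=(x,y)$ and $\alpha(u)=(\alpha_x,\alpha_y)$ in layers along direction $i$. The three-layer table $(x,x,y)$ is in $\cC$. It contains $u$ twice as a subtable, so
\[
(\alpha_x,0,\alpha_y)\qquad\text{and}\qquad(0,\alpha_x,\alpha_y)
\]
are normal vectors there. They are independent, so they span the normal space. The padded normal of the subtable $(x,x)$ lies in this span and has zero third layer. Therefore
\begin{equation}
\label{eq:copy}
\alpha(x,x)\propto(\alpha_x,-\alpha_x).
\end{equation}
In particular $(x,x)$ is nondegenerate. The table $(x,y,y)$ gives the same conclusion for $(y,y)$.

Now let $v,v'$ be adjacent cells in direction $j$, with $v_j=1$, $u(v)=s$ and $u(v')=t$. In each direction $i\neq j$ in turn, copy the layer that contains $v$ and $v'$. The result is the table $u_{st}$ whose two layers in direction $j$ are the constants $s$ and $t$. By \eqref{eq:copy}, the ratio $\alpha_v/\alpha_{v'}$ is the same at $u$ and at $u_{st}$.

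\paragraph{Step 4: the ratio factorizes.}
Fix $j\in N$, and let $O$ be the set of pairs $(s,t)$ that are mechanisms on $\{j\}$. Since $\{j\}\in\cB$, the set $O$ is open and connected, and it contains the diagonal. Let $\varepsilon'$ be the parity table on $N\setminus\{j\}$. If $u_{st}$ is nondegenerate, then \eqref{eq:copy} shows that its normal alternates in sign in every direction other than $j$. Thus
\[
\alpha(u_{st})\propto(\kappa(s,t)\,\varepsilon',\,-\varepsilon'),
\]
where $\kappa$ is continuous on the open set of nondegenerate pairs and $\kappa(s,s)=1$.

Suppose $(r,s,t)$ is a mechanism on $\{j\}$ and the pairs $(r,s)$, $(s,t)$, $(r,t)$ are nondegenerate. At the table with constant layers $r,s,t$, the three padded normals
\[
(\kappa(r,s)\varepsilon',-\varepsilon',0),\qquad
(0,\kappa(s,t)\varepsilon',-\varepsilon'),\qquad
(\kappa(r,t)\varepsilon',0,-\varepsilon')
\]
lie in a space of dimension two. Their dependence means that
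\begin{equation}
\label{eq:cocycle}
\kappa(r,s)\,\kappa(s,t)=\kappa(r,t).
\end{equation}
The triples that are mechanisms form an open set. It contains $(s,s,t)$ and $(s,t,t)$ for every $(s,t)\in O$.

For $s,t$ in a small interval around any $c$, \eqref{eq:cocycle} gives $\kappa(s,t)=\kappa(s,c)/\kappa(t,c)$. Where two such intervals overlap, the corresponding functions $\kappa(\cdot,c)$ are proportional. Rescaling them successively along $(0,1)$ yields a positive continuous function $\gamma_j$ with $\kappa(s,t)=\gamma_j(s)/\gamma_j(t)$ near the diagonal.

Consider the set of $(s,t)\in O$ at which $\alpha(u_{st})\propto(\gamma_j(s)\varepsilon',-\gamma_j(t)\varepsilon')$. It is nonempty, and closed in $O$ by continuity. It is also open. Indeed, its points are nondegenerate, and for nearby $(s',t')$ two applications of \eqref{eq:cocycle} give
\[
\kappa(s',t')=\kappa(s',s)\,\kappa(s,t)\,\kappa(t,t')=\gamma_j(s')/\gamma_j(t').
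\]
So the set is all of $O$. Together with Step 3, this gives
\begin{equation}
\label{eq:edge}
\frac{\alpha_v(u)}{\alpha_{v'}(u)}=-\frac{\gamma_j(u(v))}{\gamma_j(u(v'))}
\end{equation}
for every nondegenerate $u\in H$ and all cells $v,v'$ adjacent in direction $j$.

\paragraph{Step 5: all directions give the same function.}
Let $i\neq j$ be in $N$. We show that $\gamma_i/\gamma_j$ is locally constant, and hence constant.

Suppose $|N|\ge3$, so that $\{i,j\}\in\cB$. For $t$ near $s$, take the table that depends only on $(v_i,v_j)$ and equals $t$ at one of the four combinations and $s$ at the other three. It lies in $H$ and is nondegenerate. Apply \eqref{eq:edge} along the two paths from a cell with value $t$ to the opposite corner of its square. This gives $\gamma_i(t)/\gamma_i(s)=\gamma_j(t)/\gamma_j(s)$.

Suppose $|N|=2$. Write a table as two rows $(r,s)$ and $(t,z)$, each running in direction $i$. Near a constant table, $H$ is a graph $z=\zeta(r,s,t)$. Let $g_i$ be an antiderivative of $\gamma_i$. By \eqref{eq:edge}, $\partial\zeta/\partial t=\gamma_i(t)/\gamma_i(\zeta)$, so $g_i(\zeta)-g_i(t)$ does not depend on $t$. At $t=r$ we have $\zeta=s$, because the table with two rows $(r,s)$ is in $H$. Thus $H$ is given locally by
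\[
g_i(z)-g_i(t)=g_i(s)-g_i(r).
\]
Comparing the normal of this surface with \eqref{eq:edge} in direction $j$ gives $\gamma_j(r)/\gamma_j(t)=\gamma_i(r)/\gamma_i(t)$.

\paragraph{Step 6: integration.}
Let $g_N$ be an antiderivative of one of the $\gamma_j$. It is a link. By \eqref{eq:edge} and Step 5, a point $u\in H$ is nondegenerate if and only if $\alpha(u)\propto\varepsilon\,g_N'(u)$. The first condition is open, the second is closed, and both hold at constants. So both hold on all of $H$.

The function $\sum_v\varepsilon(v)g_N(u(v))$ therefore has zero differential on the connected manifold $H$. It vanishes at constants, and hence on $H$. Any $N$-contrast of any table involves only a binary subtable on $N$. Together with Step 2, this proves $\cC_n\subseteq\cZ_n$ for all $n$.

\paragraph{Step 7: corner coordinates.}
Fix a baseline $b$ and put $K=K_b(\cB)$. For a cell $v\notin K$, choose a minimal excluded set $N\subseteq\{i:v_i\ne b_i\}$. The equation $\Delta_N\{g_N(\pi)\}(b,v)=0$ expresses $\pi(v)$ through cells obtained from $v$ by resetting some of these coordinates to $b$. Induction on the number of coordinates that differ from $b$ gives a $C^1$ map $\Psi_b$, defined on an open subset of $\RR^K$, with
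\begin{equation}
\label{eq:corner}
\pi=\Psi_b(\pi|_K)\qquad\text{for all }\pi\in\cZ_n.
\end{equation}
Restriction to $K$ is thus an injective immersion of $\cC_n$. Since $\dim\cC_n=|K|$, it is a diffeomorphism onto an open set $U$. By \eqref{eq:corner}, $\cC_n=\{\pi\in\cZ_n:\pi|_K\in U\}$, which proves (b). We note for later use that \emph{any values on a corner set that are close enough to a constant extend to a mechanism in $\cC_n$}.

\paragraph{Step 8: proof of (c).}
Write $N\cup N'$ as a disjoint union of $B,B'\in\cB$. Each of $N,N'$ meets both $B$ and $B'$, since it is contained in neither. Consider the binary table on $N\cup N'$. Identify a cell with the set $C$ of its coordinates equal to $2$, and take the baseline $C=\emptyset$. For $r,s,t$ near a constant and $C\neq B\cup B'$, define
\[
F(C)=\begin{cases}s,&C\supseteq B,\\ t,&C\supseteq B',\\ r,&\text{otherwise.}\end{cases}
\]
Let $\pi\in\cC$ agree with $F$ on the corner set.

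On the subsets of any fixed $C\ne B\cup B'$, the table $F$ is a function of $v_B$ alone or of $v_{B'}$ alone. It therefore satisfies all the equations in (b) there. The recursion in Step 7 then gives $\pi(C)=F(C)$.

Put $z=\pi(B\cup B')$. The $N$-contrast and the $N'$-contrast at this cell reduce to
\[
g(z)-g(s)-g(t)+g(r)=0\qquad\text{for }g=g_N\text{ and for }g=g_{N'}.
\]
So $\phi=g_{N'}\circ g_N^{-1}$ satisfies $\phi(x+y-w)=\phi(x)+\phi(y)-\phi(w)$ for all $x,y,w$ near any point of its domain. Differentiating in $x$ shows that $\phi'$ is locally constant. Hence $\phi$ is affine. \done

\subsection{Proofs of Theorem~\ref{thm:count} and Corollary~\ref{cor:two}}

Write $\Omega=\Omega_n$, $\nu=|\Omega|$ and $w=1/\pi$. Let $\cW=\{1/\pi':\pi'\in\cC_n\}$, and let $T$ be its tangent space at $w$. The exceptional sets of $q$ below are null cones in $(0,\infty)^\Omega$. They correspond to null sets of target laws $p=qw$.

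For a subspace $L\subseteq\RR^\Omega$ and $E\subseteq\Omega$, let $\rho_L(E)$ be the dimension of the restriction of $L$ to $E$. Since $v\in K_b(\cB)$ if and only if $b\in K_v(\cB)$, every cell lies in exactly $D_n(\cB)$ of the $\nu$ corner sets. Hence
\begin{equation}
\label{eq:avg}
\frac1\nu\sum_b|K_b(\cB)\cap E|=\frac{|E|}{\nu}D_n(\cB),
\end{equation}
and likewise for $\cA$. The space $\cL(\cA)$ restricts bijectively to each $K_b(\cA)$. By Step 7, $T$ restricts bijectively to each $K_b(\cB)$. Choosing $b$ with an intersection at least as large as the average gives
\begin{equation}
\label{eq:rank}
\rho_{\cL(\cA)}(E)\ge\frac{|E|}{\nu}D_n(\cA),\qquad
\rho_T(E)\ge\frac{|E|}{\nu}D_n(\cB).
\end{equation}

\paragraph{Part (a).}
Fix a nonempty $E\subseteq\Omega$, and consider those $w'\in\cW$ that differ from $w$ exactly on $E$. Put $r=\rho_{\cL(\cA)}(E)$. By \eqref{eq:avg} and \eqref{eq:rank}, some baseline $b$ has
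\[
e:=|K_b(\cB)\cap E|\le\frac{|E|}{\nu}D_n(\cB)<r.
\]
The corner coordinates of $w'$ outside $E$ are those of $w$. By \eqref{eq:corner}, all such $w'$ therefore lie in the image of a $C^1$ map $\psi$ on an open set $\Theta\subseteq\RR^e$. We may shrink $\Theta$ to the open set where $\psi(\theta)$ differs from $w$ at every cell of $E$.

Choose $\ell_1,\dots,\ell_r\in\cL(\cA)$ that are independent on $E$. If one of our $w'$ satisfies \eqref{eq:compat}, then for some $\theta\in\Theta$,
\[
\sum_{v\in E}q(v)\{\psi(\theta)(v)-w(v)\}\ell_m(v)=0,\qquad m=1,\dots,r.
\]
For each $\theta$ these are $r$ independent linear equations in $q$. Their solutions $(\theta,q)$ form a $C^1$ manifold of dimension $e+\nu-r<\nu$, whose projection to $q$ is null. The union over the finitely many sets $E$ is also null. Outside it, $\pi$ is the only solution of \eqref{eq:compat}.

\paragraph{Parts (b) and (c).}
We use a known consequence of matroid intersection; see Lov\'asz (1989).

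\begin{lem}
\label{lem:edmonds}
For subspaces $L,T\subseteq\RR^\Omega$ and almost every $q$, the bilinear form $\sum_vq(v)\ell(v)\delta(v)$ on $L\times T$ has rank at least
\[
m=\min_{E\subseteq\Omega}\{\rho_L(E)+\rho_T(\Omega\setminus E)\}.
\]
\end{lem}

To see this, apply the theorem of Edmonds (1970), which states that there is a set $J$ with $|J|=\rho_L(J)=\rho_T(J)=m$. The form has rank $m$ when $q$ is the indicator of $J$. So one of its $m\times m$ minors is a nonzero homogeneous polynomial in $q$, and the lemma follows.

This bilinear form is the differential at $w$ of the map that sends $w'\in\cW$ to the moments $\sum_vq(v)w'(v)\ell(v)$, $\ell\in L$.

Suppose $D_n(\cB)\le D_n(\cA)$ and take $L=\cL(\cA)$. By \eqref{eq:rank}, $m\ge D_n(\cB)$. So for almost every $q$ the differential is injective. This proves (c).

Suppose $D_n(\cB)>D_n(\cA)$ and take $L=\cL(\cA)+\RR h$. For $E=\Omega$ the expression in the lemma equals $D_n(\cA)+1$. For every other $E$ it is an integer that exceeds $D_n(\cA)$, by \eqref{eq:rank}. Thus $m=\dim L$, and for almost every $q$ the moment map is a submersion at $w$. We can then hold all margins fixed and move $\E[h(V)]$ through an open interval. This proves (b). \done

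\paragraph{Corollary~\ref{cor:two}.}
In case (i), $\pi(v_A)=q(v_A)/p(v_A)$ wherever $p(v_A)>0$, which determines the full law.

In case (ii), $\cC$ is contained in $\cC(\cB',g)$, where $\cB'$ consists of the sets that do not contain $A$. Here
\[
D_n(\cB')=n_Y\Bigl\{\prod_{i\le k}n_i-\prod_{i\le k}(n_i-1)\Bigr\},
\qquad D_n(\cA)=\prod_{i\le k}n_i .
\]
So \eqref{eq:size} is the condition of Theorem~\ref{thm:count}(a) for this larger model.

For (iii), let $\cB$ be the family of $\cC$. If $\{Y\}\notin\cB$, we are in case (i). If $A\notin\cB$, then $A$ contains a minimal excluded set $N$, and we are in case (ii) with $g=g_N$. Otherwise $D_n(\cB)\ge D_n(\cA)+n_Y-1>D_n(\cA)$, and Theorem~\ref{thm:count}(b) applies. \done

\subsection{Proof of Theorem~\ref{thm:sat}}

\paragraph{Sufficiency.}
This is the usual convexity argument. Suppose $\pi,\pi'\in\cC(\cA,g)$ satisfy \eqref{eq:compat}, and take $\ell=g(\pi')-g(\pi)$. Every term of the sum is nonpositive, so $\pi'=\pi$ wherever $q>0$. Thus (I) holds for every link.

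Now let $g(t)\to\infty$ as $t\to1$, and take any $q>0$ and any weights $w^0>1$. Choose $\varphi$ on $(1,\infty)$ with $\varphi'(w)=-g(1/w)$, and extend it to $w=1$ by its limit, which may be $+\infty$. It is convex and $\varphi'(1+)=-\infty$. Minimize $\sum_vq(v)\varphi(w(v))$ over the compact polytope of $w\ge1$ for which $qw$ has the same margins as $qw^0$.

A minimizer has no coordinate equal to one, since the derivative from such a point towards $w^0$ is $-\infty$. The first-order condition then gives $g(1/w)\in\cL(\cA)$, so (S) holds. If $\cA$ has a single maximal set $A$, then for any link $\cC(\cA,g)$ is the set of mechanisms that depend on $V_A$ alone. This covers (a) as well.

\paragraph{Necessity.}
Let $\cC$ be just identified, with $\cB$ and $g_N$ as in Theorem~\ref{thm:form}. By (I) and Theorem~\ref{thm:count}(b), $D_n(\cB)\le D_n(\cA)$. By (S), for fixed $q>0$ the $C^1$ map from $\pi\in\cC_n$ to the margins of $q/\pi$ covers an open subset of a space of dimension $D_n(\cA)$. So $D_n(\cB)\ge D_n(\cA)$. As this holds for all $n$, we have $\cB=\cA$.

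Let $\mathcal N$ be the collection of minimal excluded sets with at least two elements. The next lemma is where identification rules out unequal links.

\begin{lem}
\label{lem:pair}
If $N\in\mathcal N$, $i\in N$, $j\notin N$ and $\{i,j\}\in\mathcal N$, then $g_N$ and $g_{\{i,j\}}$ are equivalent.
\end{lem}

To prove the lemma, consider the binary table on $N\cup\{j\}$, and write a mechanism as two layers $x,y$ in direction $j$. Fix cells $e,f$ of the binary table on $N$ that are adjacent in direction $i$. Let $S$ consist of the cells other than $e,f$ in the first layer, together with $e,f$ in the second layer. Let $z$ equal the parity table $\varepsilon$ of $N$ on $S$, and zero elsewhere.

Every $A$-margin of $z$ vanishes, for $A\in\cA$. If $j\notin A$, summing over $v_j$ gives $\varepsilon$, whose $A$-margin is zero because $N\not\subseteq A$. If $j\in A$, then $i\notin A$, and summing over $v_i$ gives zero.

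It follows that the restrictions of the mechanisms in $\cC$ to $S$ form a set with empty interior. Otherwise there would be $\pi,\pi'\in\cC$ with $1/\pi'-1/\pi=\eta z$ on $S$ for some $\eta\ne0$. With $q$ a positive constant on $S$ and zero elsewhere, they would satisfy \eqref{eq:compat}, contrary to (I).

Suppose that $\phi=g_{\{i,j\}}\circ g_N^{-1}$ is not affine. Choose $c$ such that $\phi'$ is not constant on any neighborhood of $g_N(c)$. Apply Step 7 with the baseline $e$ in the first layer. It shows that any $x$ near the constant $c$ with vanishing $g_N$-contrast, together with any $y_e$ near $c$, extends to a mechanism in $\cC$. So the values $x_v$ for $v\neq f$ and the value $y_e$ can be varied freely. They determine $x_f$, and then $y_f$ through
\[
g_{\{i,j\}}(y_f)=g_{\{i,j\}}(y_e)+\phi(g_N(x_f))-\phi(g_N(x_e)).
\]
Hold $y_e$ and all $x_v$ with $v\ne e,f$ fixed. Then $g_N(x_f)-g_N(x_e)$ is fixed, so the derivative of $g_{\{i,j\}}(y_f)$ with respect to $g_N(x_e)$ is
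\[
\phi'(g_N(x_f))-\phi'(g_N(x_e)).
\]
We can choose $x_e,x_f$ arbitrarily near $c$ to make this nonzero, using a third cell of $x$ to make the contrast vanish. At such a point the map from the free values to the values on $S$ has a nonsingular Jacobian. Its image has nonempty interior, a contradiction. This proves the lemma.

\medskip
We now show that all $g_N$ with $N\in\mathcal N$ are equivalent. Say that $N$ is \emph{attached} to a maximal set $A$ of $\cA$ if $N\setminus A$ has one element. Every $N\in\mathcal N$ is attached to some $A$, because its proper subsets lie in $\cA$.

Let $N,N'$ be attached to the same $A$, with extra elements $i$ and $j$. If $\{i,j\}\in\cA$, which includes the case $i=j$, then Theorem~\ref{thm:form}(c) applies. Otherwise $\{i,j\}\in\mathcal N$, and Lemma~\ref{lem:pair} shows that both links are equivalent to $g_{\{i,j\}}$.

Let $A\ne A'$ be maximal sets, and take $i\in A'\setminus A$. The set $A\cup\{i\}$ is excluded, so it contains some $N\in\mathcal N$ attached to $A$. In the same way $A\cup A'$ contains some $N'\in\mathcal N$ attached to $A'$. Since $N\cup N'\subseteq A\cup A'$, Theorem~\ref{thm:form}(c) shows that their links are equivalent.

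Hence $\cC\subseteq\cC(\cA,g)$ for a single link $g$. Conversely, take $\pi\in\cC(\cA,g)$ and a strictly positive target law. By (S), some $\pi'\in\cC$ gives the same fused data. Since $\cC(\cA,g)$ satisfies (I), $\pi'=\pi$. So $\cC=\cC(\cA,g)$, which proves (a).

For (b) it remains to show that $g$ is unbounded above. Suppose $\bar g=g(1-)<\infty$. Since $\cA$ has several maximal sets, there is some $N\in\mathcal N$. Work on the binary table on $N$ with $q$ constant, and put $m=2^{|N|-1}\ge2$. Let $w^0$ equal $1$ at one cell with $\varepsilon=1$, equal $2$ at the other such cells, and equal $1+\eta$ at the cells with $\varepsilon=-1$.

The weights $w>1$ that give the same margins as $w^0$ are exactly $w^0+t\varepsilon$ for $0<t<\eta$. For each of them,
\[
\sum_v\varepsilon(v)\,g(1/w(v))\le\bar g+(m-1)\,g(1/2)-m\,g\bigl(1/(1+\eta)\bigr).
\]
As $\eta\to0$, the right side tends to $(m-1)\{g(1/2)-\bar g\}<0$. So for small $\eta$ none of these weights belongs to the model, contrary to (S). \done

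\subsection{Proof of Proposition~\ref{prop:ipw}}

The criterion converges in probability, uniformly on $\mathcal K$, to a continuous function. By Theorem~\ref{thm:count}(a) in case (i), and by (I) in case (ii), the true mechanism is the only zero of this function. Hence $\hat\pi$ is consistent.

The differential of the margin map is injective at the truth. In case (i) this was shown after Lemma~\ref{lem:edmonds}. In case (ii), a tangent vector to the weights has the form $\delta=a\ell$, where $a=1/\{\pi^2g'(\pi)\}>0$ and $\ell\in\cL(\cA)$. Then $\sum_vq\,\delta\,\ell>0$ unless $\delta=0$.

In a $C^1$ chart at the truth, the first-order condition therefore expresses the error of $\hat\pi$ as a fixed linear function of the errors of $\hat q$ and the $\hat p_A$, up to a term of smaller order. This is the usual minimum distance expansion (Newey and McFadden, 1994, Section~3). The delta method applied to $\hat\beta_{IPW}=\sum_v\hat q(v)h(v)/\hat\pi(v)$ completes the proof. \done

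\end{document}
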